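# Exact Last-Iterate Complexity of Stochastic Gradient Methods for Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khaled, Sebbouh, Loizou, Gower & Richtárik (2020) proved a single convergence theorem for the averaged iterates of proximal SGD and its variance reduced, quantized and coordinate variants. We strengthen it to a theorem for the last iterate. We keep their assumption on the gradient estimator and drop the smoothness of the loss. Our step sizes are explicit, and the initial error of the estimator enters the complexity only through a logarithm. In particular, the last iterates of proximal *SAGA* and *L-SVRG* reach accuracy $\varepsilon$ in $O(n\log(1/\varepsilon)+L_{\max}/\varepsilon)$ iterations. Over the class defined by the assumption, our iteration count is asymptotically optimal, constant included, among all nonnegative step size rules and all averaging schemes. Under a mild condition on the parameters, it is optimal to within three iterations. We also determine the exact last-iterate exponent for constant step sizes, and the optimal horizon-free rate, $\log T/T$, in the variance reduced case.

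## 1 Introduction and Background

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\ \{F(x)= f(x)+R(x)\},\tag{1}$$

with $f$ and $R$ convex, and the family of methods

$$x_{k+1}=\operatorname{prox}_{\gamma_kR}(x_k-\gamma_kg_k),\tag{2}$$

in which $g_k$ is an unbiased estimate of $\nabla f(x_k)$. Three lines of work lead to our results.

**One assumption for many estimators.** Besides SGD, the family (2) contains *SAGA* [3], *L-SVRG* [4], *SEGA* [5] and *DIANA* [6]. These four methods keep a memory of past gradients, so their noise depends on the whole trajectory. Gorbunov, Hanzely and Richtárik [2] described this dependence by two inequalities and analyzed the quasi-strongly convex case. Khaled et al. [1] treated the smooth convex case under the same inequalities. Their guarantee is for an average of the iterates, which loses any sparsity created by the proximal operator. Their complexity also grows linearly with the initial error of the memory.

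**The last iterate under bounded noise.** For Lipschitz losses, Shamir and Zhang [8] bounded the last iterate at the cost of a logarithm. Zamani and Glineur [9] and Defazio et al. [10] showed that linearly decaying step sizes remove this cost. Liu and Zhou [11] covered smooth composite problems. Under a uniform variance bound, the exact worst case and the optimal schedule were recently found by Grimmer and Shen [12] for $R=0$, and by Condat and Richtárik [13] for general $R$.

**The last iterate of SGD without bounded noise.** For convex smooth sample losses, Attia et al. [14] and Garrigos et al. [15] removed the variance bound. Levinstein et al. [16] obtained the rate $O(1/T)$ under interpolation with a decaying schedule. Schliserman and Koren [17] obtained $\tilde O(1/T)$ under interpolation with a constant step. Vaidyan, Alacaoglu and Friedlander [18] proved a log-free $O(1/\sqrt T)$ rate for proximal SGD.

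None of these last-iterate results treats estimators with memory, and the exact ones require a noise bound fixed in advance. We give an exact theory at the level of generality of [1, 2].

## 2 Contributions

**A unified and exact last-iterate theorem.** Theorem 3.3 gives an explicit number $N_\varepsilon$ and explicit step sizes for which $N_\varepsilon+3$ iterations of (2) produce an $\varepsilon$-accurate last iterate. Theorem 5.1 shows that, under a mild condition, no nonnegative step size rule and no averaging scheme can guarantee this accuracy in fewer than $N_\varepsilon$ iterations. Without the condition, the two bounds agree asymptotically. Our analysis also recovers the theorem of [1], without smoothness and with twice the step size range (Corollary 4.3).

**Logarithmic dependence on the initial memory.** Let $r$ bound the initial distance to a solution. For *SAGA* and *L-SVRG* on a sum of $n$ functions, the tuned bound of [1] contains a term that can be as large as $\sqrt{nLL_{\max}}\,r^2/\varepsilon$. We replace it by a term of order $n\log(1/\varepsilon)$. A complexity of this form was known for the averaged output of *SVRG++* [7], a method with doubling epochs. Here it holds for the last iterate and needs no change to the estimator.

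**The price of simpler step sizes.** For constant step sizes we find the exact exponent of the worst-case last-iterate error, which is polynomially larger than the error of the average (Theorem 5.2). For deterministic schedules that do not know the horizon, the optimal rate in the variance reduced case is $\log T/T$ (Theorem 5.3).

**Sources of the techniques.** The moving reference points in our upper bounds are due to [9], with stochastic versions in [11, 14, 15, 18]. Weights inversely proportional to squared gradient norms, and the warm-up they produce, appear in [10]. Our lower bounds use the separable Huber function with Rademacher noise of [12]. The new part is the treatment, in both directions, of the feedback between the error and the present and future noise.

## 3 Unified Last-Iterate Analysis for Proximal Stochastic Gradient Methods

**Notation.** We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $a_+=\max\{a,0\}$. The symbol $\mathbb E_k$ denotes expectation conditional on everything that precedes the draw of $g_k$. Step sizes are deterministic unless we say otherwise.

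**Assumption 3.1.** The function $f$ is convex and differentiable, and $R$ is proper, closed and convex. Their sum has a minimizer $x_*$, and $\|x_0-x_*\|\le r$ for some $r>0$.

**Assumption 3.2** ([1, 2]). There are constants $A>0$, $B,C,D_1,D_2\ge0$ and $\rho\in(0,1]$, and random variables $\sigma_k^2\ge0$ determined before $g_k$ is drawn, with $\sigma_0^2$ deterministic, such that for $k=0,\dots,T$,

$$\mathbb E_k[g_k]=\nabla f(x_k),\qquad \mathbb E_k\|g_k-\nabla f(x_*)\|^2\le 2AD_f(x_k,x_*)+B\sigma_k^2+D_1,\tag{3}$$

$$\mathbb E_k[\sigma_{k+1}^2]\le(1-\rho)\sigma_k^2+2CD_f(x_k,x_*)+D_2.\tag{4}$$

Throughout, we set

$$M=B/\rho,\qquad \mathcal A=A+MC,\qquad \mathcal D=D_1+MD_2,\qquad \delta_k=\mathbb E[F(x_k)-F(x_*)].$$

The main theorem of [1] assumes in addition that $f$ is $L$-smooth and that the step sizes decrease from $\gamma_0<\min\{1/(2\mathcal A),1/L\}$. It states that a weighted average $\bar x_t$ of $x_0,\dots,x_{t-1}$ satisfies

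$$\mathbb E[F(\bar x_t)-F(x_*)]\le\frac{r^2+2\gamma_0\delta_0+2\gamma_0^2M\sigma_0^2+2(D_1+2MD_2)\sum_{k<t}\gamma_k^2}{2\sum_{k<t}\gamma_k(1-2\gamma_k\mathcal A)}.\tag{5}$$

However the steps are tuned, the right-hand side is at least $\max\{4\mathcal Ar^2,\ \delta_0,\ \sqrt{2M}\sigma_0r\}/t$.

Our result is expressed through the following quantities. For an accuracy $\varepsilon>0$, let $\hat\rho=\min\{\rho,1/4\}$ and

$$K=B\sigma_0^2-M(2C\varepsilon+D_2),\qquad \Gamma_k=2\mathcal A\varepsilon+\mathcal D+K_+(1-\hat\rho)^k,$$

$$N_\varepsilon=\min\Big\{t\ge0:\ \sum_{k=0}^t\frac{\varepsilon^2}{\Gamma_k}\ge r^2\Big\}.$$

The number $\Gamma_k$ bounds the second moment that (3) and (4) would allow at iteration $k$ if every iterate had error $\varepsilon$.

**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold and that $T\ge N_\varepsilon+3$. Define

$$h_k=\frac{\varepsilon}{\Gamma_k},\qquad \lambda_k=Ah_k^2+BC\sum_{j=k+1}^T(1-\rho)^{j-k-1}h_j^2.$$

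Then the step sizes

$$\gamma_k=\frac{h_k\sum_{j=k}^{T-1}h_j}{\sum_{j=0}^{T-1}h_j-\sum_{j=1}^k\lambda_j},\qquad k=0,\dots,T-1,\tag{6}$$

are positive, and the last iterate of (2) satisfies $\mathbb E[F(x_T)-F(x_*)]\le\varepsilon$. The condition $T\ge N_\varepsilon+3$ holds whenever

$$T\ \ge\ \frac{2\mathcal Ar^2}{\varepsilon}+\frac{\mathcal Dr^2}{\varepsilon^2}+\frac1{\hat\rho}\log\Big(1+\frac{\hat\rho B\sigma_0^2r^2}{\varepsilon^2}\Big)+4.\tag{7}$$

Appendix A contains the proof. The theorem remains valid if $\sigma_0^2$ is replaced by any upper bound, and $F(x_0)$ may be infinite. When $K$ is large, the schedule (6) begins with a geometric warm-up, during which the memory forgets its initial error. It ends with an approximately linear decay.

## 4 The Main Corollaries

Theorem 3.3 follows from one weighted inequality, Lemma A.2. Other weights in that inequality give the three corollaries below, which are proved in Appendix B. Assumptions 3.1 and 3.2 are in force throughout this section.

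The first corollary uses a closed-form schedule that involves neither $\varepsilon$ nor $\sigma_0$.

**Corollary 4.1.** Let $0<\gamma<1/\mathcal A$ and $\frac1{\gamma_k}=\mathcal A+\big(\frac1\gamma-\mathcal A\big)\frac{T}{T-k}$ for $k<T$. Then

$$\delta_T\le\frac{r^2+\gamma^2M\sigma_0^2+\gamma^2\mathcal D(T+1)}{2\gamma(1-\gamma\mathcal A)T}.$$

Next we keep the step size fixed.

**Corollary 4.2.** Let $\gamma_k=\gamma$ with $q=\gamma\mathcal A\in(0,1)$. Put $\theta=\frac q{2-q}$ and $m=1+\frac2{\rho(1-q)}$. Then

$$\delta_T\le\frac{(m+1)^{1-\theta}}{2\gamma(1-q)}\left[\frac{r^2+2\gamma^2M\sigma_0^2}{(T+m)^{1-\theta}}+\frac{\gamma^2\mathcal D\,(T+m)^\theta}{\theta}\right].$$

For plain SGD under interpolation, this exponent occurs as an intermediate bound in the proof outline of [14]. Finally we consider the schedules allowed in [1].

**Corollary 4.3.** Let $(\gamma_k)$ be positive and nonincreasing.

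(i) If $\gamma_0<1/\mathcal A$, then

$$2\sum_{k=0}^T\gamma_k(1-\gamma_k\mathcal A)\,\delta_k\le r^2+2\gamma_0\delta_0+\gamma_0^2M\sigma_0^2+\mathcal D\sum_{k=0}^T\gamma_k^2.$$

(ii) If $E:=2\gamma_0+\sum_{k<T}\frac{\gamma_k}{T-k}\le\frac1{2\mathcal A}$, then

$$\delta_T\le\frac1{\gamma_{T-1}}\left[\frac{r^2+\gamma_0EM\sigma_0^2}{T}+2\mathcal D\sum_{k<T}\frac{\gamma_k^2}{T-k}\right].$$

The condition in (ii) holds for every $T$ if $\gamma_k\le 1/(10\mathcal A\log(k+e))$ for all $k$.

Part (i) implies (5) by Jensen's inequality. Part (ii) gives horizon-free last-iterate rates. These are $O(\log T/\sqrt T)$ with $\gamma_k\propto1/\sqrt{k+1}$, and $O(\log T/T)$ with $\gamma_k\propto1/\log(k+e)$ when $\mathcal D=0$.

### 4.1 The last iterates of SGD, *SAGA*, *L-SVRG*, *SEGA* and *DIANA*

Let $f=\frac1n\sum_if_i$ be $L$-smooth, with each $f_i$ convex and $L_{\max}$-smooth. By [2, Table 2], Assumption 3.2 holds with the following constants. They describe the estimators and do not depend on the step sizes.

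| Method | $A$ | $B$ | $\rho$ | $C$ | $D_1$ | $D_2$ |
|---|---|---|---|---|---|---|
| SGD | $2L_{\max}$ | $0$ | $1$ | $0$ | $2\sigma^2$ | $0$ |
| *SAGA*, *L-SVRG* | $2L_{\max}$ | $2$ | $\frac1n$ | $\frac{L_{\max}}n$ | $0$ | $0$ |
| *SEGA* | $2dL$ | $2d$ | $\frac1d$ | $\frac Ld$ | $0$ | $0$ |
| *DIANA* | $(1+\frac{2\omega}n)L_{\max}$ | $\frac{2\omega}n$ | $\frac1{1+\omega}$ | $\frac{L_{\max}}{1+\omega}$ | $\frac{(1+\omega)\sigma^2}n$ | $\frac{\sigma^2}{1+\omega}$ |

For SGD, $\sigma^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$. *L-SVRG* refreshes its reference point with probability $1/n$. For *DIANA*, $\omega$ is the quantization parameter, the shifts are updated at rate $1/(1+\omega)$, and $\sigma^2$ bounds the variance of the local stochastic gradients. Substitution in (7) gives the following.

**Corollary 4.4.** Let $n,d\ge4$ and $\omega\ge3$. With the step sizes (6), we have $\delta_T\le\varepsilon$ once $T-4$ is at least

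- $\dfrac{4L_{\max}r^2}\varepsilon+\dfrac{2\sigma^2r^2}{\varepsilon^2}$ for SGD;
- $\dfrac{8L_{\max}r^2}\varepsilon+n\log\Big(1+\dfrac{2\sigma_0^2r^2}{n\varepsilon^2}\Big)$ for *SAGA* and *L-SVRG*;
- $\dfrac{8dLr^2}\varepsilon+d\log\Big(1+\dfrac{2\sigma_0^2r^2}{\varepsilon^2}\Big)$ for *SEGA*;
- $\Big(2+\dfrac{8\omega}n\Big)\dfrac{L_{\max}r^2}\varepsilon+\dfrac{(1+3\omega)\sigma^2r^2}{n\varepsilon^2}+(1+\omega)\log\Big(1+\dfrac{2\sigma_0^2r^2}{n\varepsilon^2}\Big)$ for *DIANA*.

For *SAGA* and *L-SVRG* with memory initialized at $x_0$, one has $\sigma_0^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f_i(x_*)\|^2\le LL_{\max}r^2$.

## 5 Optimality of the Step Sizes

The lower bounds of this section concern the iteration (2) over the class defined by Assumption 3.2. A particular estimator with more structure, or a method with momentum, may be faster. All our hard instances have $R=0$, a smooth convex $f$, and dimension $T+1$. The proofs are in Appendix C.

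### 5.1 Arbitrary step size rules

Fix $r$, $\sigma_0$ and the constants of Assumption 3.2. We call a horizon $T$ *insufficient for accuracy $\varepsilon$* if there is a single instance with the following property. For every rule that chooses $\gamma_k\ge0$, possibly as a function of $g_0,\dots,g_k$, both assumptions hold, and every point $x$ in the convex hull of $x_0,\dots,x_T$ satisfies $F(x)-F(x_*)>\varepsilon$ with probability one.

**Theorem 5.1.**

(i) Suppose that $K=0$, or that $K>0$ and $\rho\le1/4$. Then every $T<N_\varepsilon$ is insufficient.

(ii) For arbitrary constants, let $L>0$ and $\eta\in(0,1/2)$. For all sufficiently small $\varepsilon$, every

$$T\le(1-2\eta)\Big(\frac{2\mathcal Ar^2}\varepsilon+\frac{\mathcal Dr^2}{\varepsilon^2}\Big)$$

is insufficient, and $f$ can be chosen $L$-smooth.

Part (i) covers all estimators without memory, since $B=0$ gives $K=0$. It also covers the variance reduced case $\mathcal D=0$ whenever $\rho\le1/4$ and $2C\varepsilon\le\rho\sigma_0^2$. In these cases the minimax number of iterations lies between $N_\varepsilon$ and $N_\varepsilon+3$. The smoothness constant of the instance in (i) may be large. Part (ii) shows that prescribing it does not change the leading term of (7).

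### 5.2 Constant and horizon-free step sizes

Fix $L>0$, $r$, the constants of Assumption 3.2, and a deterministic sequence $\gamma_k\ge0$. Let $W_T$ be the supremum of $\delta_T$ over all instances, in any dimension, that satisfy both assumptions with $\sigma_0=0$ and an $L$-smooth $f$.

**Theorem 5.2.** Let $\gamma_k=\gamma>0$. If $\gamma\mathcal A<1$, then as $T\to\infty$,

$$W_T=\Theta\big(r^2T^{\theta-1}+\mathcal D\,T^\theta\big),\qquad \theta=\frac{\gamma\mathcal A}{2-\gamma\mathcal A},$$

with implied constants depending on $\gamma,A,B,C,\rho,L$. If $\gamma\mathcal A\ge1$, then $\liminf_TW_T>0$.

Thus (5) becomes false if the average is replaced by the last iterate. When $\mathcal D>0$, the worst-case error even grows with $T$. The theorem also shows that the $\tilde O(1/T)$ rate of [17] cannot be derived from (3) alone.

**Theorem 5.3.** Every deterministic sequence $\gamma_k\ge0$ satisfies

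$$\limsup_{T\to\infty}\frac{T\,W_T}{\log T}\ge\frac{\mathcal Ar^2}{400}.$$

If $\mathcal D=0$, the sequence $\gamma_k=1/(10\mathcal A\log(k+e))$ makes this limit superior at most $10\mathcal Ar^2$.

For nonsmooth Lipschitz losses, a polylogarithmic price for horizon-free schedules was proved by Kornowski and Shamir [19].

---

# Appendices

**Outline of the appendix.**

- **Appendix A** proves the weighted inequality and Theorem 3.3.
- **Appendix B** proves Corollaries 4.1–4.3.
- **Appendix C** describes the hard instance and proves Theorems 5.1–5.3.

## A Proofs for Section 3

### A.1 A weighted inequality

We split the objective gap into two parts:

$$\varphi(x)=D_f(x,x_*),\qquad \psi(x)=R(x)-R(x_*)+\langle\nabla f(x_*),x-x_*\rangle.$$

Both are convex and vanish at $x_*$, and $\varphi+\psi=F-F(x_*)$. Both are nonnegative, the second because $-\nabla f(x_*)\in\partial R(x_*)$. We may therefore give them different weights, and this is how we avoid smoothness.

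With $\xi_k=g_k-\nabla f(x_*)$, we have $\mathbb E_k\xi_k=\nabla\varphi(x_k)$ and $x_{k+1}=\operatorname{prox}_{\gamma_k\psi}(x_k-\gamma_k\xi_k)$. Write

$$\varphi_k=\mathbb E\varphi(x_k),\qquad \psi_k=\mathbb E\psi(x_k),\qquad G_k=\mathbb E\|\xi_k\|^2.$$

Since $\gamma_T$ does not affect $x_0,\dots,x_T$, we are free to give it any positive value.

**Lemma A.1.** Let $z$ be a convex combination of $x_*,x_1,\dots,x_k$ with deterministic coefficients. For $k<T$,

$$2\gamma_k\big(\varphi_k-\mathbb E\varphi(z)+\psi_{k+1}-\mathbb E\psi(z)\big)\le\mathbb E\|x_k-z\|^2-\mathbb E\|x_{k+1}-z\|^2+\gamma_k^2G_k.\tag{8}$$

For $k=T$,

$$2\gamma_T\big(\varphi_T-\mathbb E\varphi(z)\big)\le\mathbb E\|x_T-z\|^2+\gamma_T^2G_T.\tag{9}$$

All these expectations are finite.

*Proof.* Let $w=x_k-\gamma_k\xi_k$. Since $w-x_{k+1}\in\gamma_k\partial\psi(x_{k+1})$,

$$2\gamma_k(\psi(x_{k+1})-\psi(z))\le2\langle w-x_{k+1},x_{k+1}-z\rangle\le\|w-z\|^2-\|x_{k+1}-z\|^2.\tag{10}$$

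We first check integrability by induction. Suppose that $\|x_k-x_*\|^2$ and $\sigma_k^2$ are integrable. Convexity, Young's inequality and (3) give

$$\varphi(x_k)\le\frac{\|\nabla\varphi(x_k)\|^2}{4A}+A\|x_k-x_*\|^2\le\frac{\varphi(x_k)}2+\frac{B\sigma_k^2+D_1}{4A}+A\|x_k-x_*\|^2.$$

Hence $\varphi_k$, $G_k$ and $\mathbb E\sigma_{k+1}^2$ are finite. By (10) with $z=x_*$, so are $\psi_{k+1}$ and $\mathbb E\|x_{k+1}-x_*\|^2$. The terms involving a general $z$ are then finite by convexity.

Unbiasedness and convexity of $\varphi$ give

$$0\le\mathbb E\|w-z\|^2\le\mathbb E\|x_k-z\|^2-2\gamma_k(\varphi_k-\mathbb E\varphi(z))+\gamma_k^2G_k.$$

For $k=T$ this is (9). For $k<T$, combining it with (10) gives (8). ∎

For a nonnegative sequence $u_0,\dots,u_T$, define the discounted future average

$$\bar u_k=\rho\sum_{j=k+1}^T(1-\rho)^{j-k-1}u_j,\qquad k=-1,\dots,T.$$

Directly from the definition,

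$$\bar u_T=0,\qquad \bar u_{k-1}=\rho u_k+(1-\rho)\bar u_k,\qquad \sum_{k=0}^T\bar u_k=\sum_{k=0}^T\big(1-(1-\rho)^k\big)u_k\le\sum_{k=0}^Tu_k.\tag{11}$$

**Lemma A.2.** Let $0<v_{-1}=v_0\le v_1\le\dots\le v_{T-1}=v_T$. Let $h_0,\dots,h_T>0$ be such that $h_k/(\gamma_kv_k)$ is nonincreasing. Put $u_k=\gamma_kv_kh_k$, $\lambda_k=Au_k+MC\bar u_k$, and

$$\alpha_k=v_kh_k-(v_k-v_{k-1})\sum_{j=k}^Th_j-\lambda_k,\qquad \beta_k=v_{k-1}h_{k-1}-(v_k-v_{k-1})\sum_{j=k}^{T-1}h_j.$$

Then

$$2\sum_{k=0}^T\alpha_k\varphi_k+2\sum_{k=1}^T\beta_k\psi_k\le\frac{v_0h_0}{\gamma_0}r^2+\Xi,\qquad \Xi:=M\bar u_{-1}\sigma_0^2+\sum_{k=0}^T(D_1u_k+MD_2\bar u_k).\tag{12}$$

If all these $\alpha_k$ and $\beta_k$ are nonnegative, the left-hand side is at least $2\min\{\alpha_T,\beta_T\}\,\delta_T$.

*Proof.* Define reference points by

$$v_kz_k=v_0x_*+\sum_{j=1}^k(v_j-v_{j-1})x_j.$$

Then $v_k(x_k-z_k)=v_{k-1}(x_k-z_{k-1})$ for $k\ge1$. With $a_k=v_kh_k/\gamma_k$, the monotonicity hypothesis gives

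$$a_k\|x_k-z_k\|^2\le a_{k-1}\|x_k-z_{k-1}\|^2.$$

Apply (8) and (9) with $z=z_k$, multiply by $a_k$, and sum. The distances telescope, leaving

$$2\sum_{k=0}^Tv_kh_k(\varphi_k-\mathbb E\varphi(z_k))+2\sum_{k=0}^{T-1}v_kh_k(\psi_{k+1}-\mathbb E\psi(z_k))\le a_0r^2+\sum_{k=0}^Tu_kG_k.$$

By convexity, $v_k\varphi(z_k)\le\sum_{j=1}^k(v_j-v_{j-1})\varphi(x_j)$, and likewise for $\psi$. After exchanging sums, the left-hand side is therefore at least $2\sum_k(\alpha_k+\lambda_k)\varphi_k+2\sum_k\beta_k\psi_k$.

Unrolling (4) gives

$$\mathbb E\sigma_k^2\le(1-\rho)^k\sigma_0^2+\sum_{j<k}(1-\rho)^{k-1-j}(2C\varphi_j+D_2).$$

Inserting this in (3) and exchanging sums yields $\sum_ku_kG_k\le2\sum_k\lambda_k\varphi_k+\Xi$. This proves (12). ∎

### A.2 Proof of Theorem 3.3

Let $\Gamma_\infty=2\mathcal A\varepsilon+\mathcal D$, $h_\infty=\varepsilon/\Gamma_\infty$, $\chi=1-\hat\rho\ge3/4$ and $u_k=h_k^2$. The numbers $\lambda_k$ of the theorem equal $Au_k+MC\bar u_k$.

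*Step 1: properties of $h_k$ and $\lambda_k$.* The sequence $h_k$ is nondecreasing and bounded by $h_\infty\le1/(2\mathcal A)$. The identity $\Gamma_k=\chi\Gamma_{k-1}+\hat\rho\Gamma_\infty$ gives

$$\frac{h_{k-1}}{h_k}=\chi+\hat\rho\,\frac{h_{k-1}}{h_\infty}.\tag{13}$$

Hence $h_{k-1}\ge\chi h_k$, and the ratio $h_k/h_{k-1}\ge1$ is nonincreasing in $k$.

Let $\mu_k=h_kh_\infty/\chi$, so that $\mu_k\ge u_k$. By (13) and $\hat\rho\le\rho$,

$$\mu_{k-1}=\chi\mu_k+\hat\rho\,\frac{h_kh_{k-1}}\chi\ge(1-\hat\rho)\mu_k+\hat\rho u_k\ge(1-\rho)\mu_k+\rho u_k.$$

Backward induction with (11) gives $\bar u_k\le\mu_k$. Consequently,

$$\lambda_k\le\mathcal A\mu_k\le\frac{h_k}{2\chi}\le\frac23h_k,\qquad\text{and so}\qquad \lambda_k<h_{k-1}\quad(k\ge1).\tag{14}$$

*Step 2: the weights.* For $0\le k\le T$, put

$$H_k=\sum_{j=k}^{T-1}h_j,\qquad P_k=H_0-\sum_{j=1}^k\lambda_j.$$

By (14), $P_k\ge H_k$ and $P_T>0$. In particular the steps (6) are positive.

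Set $v_k=P_k/H_k\ge1$ for $k<T$, and set $v_T=v_{T-1}$ and $\gamma_T=h_T/v_T$. Then $v_0=1$ and $\gamma_kv_k=h_k$ for all $k$. For $1\le k<T$,

$$(v_k-v_{k-1})H_k=P_k-v_{k-1}(H_{k-1}-h_{k-1})=v_{k-1}h_{k-1}-\lambda_k\ge0.$$

So Lemma A.2 applies, and $\beta_k=\lambda_k\ge0$ for these $k$.

The monotonicity of the ratios gives $\sum_{j=k+1}^Th_j\le(h_k/h_{k-1})H_k$. Hence, for the same $k$,

$$\alpha_k=v_{k-1}h_k-(v_k-v_{k-1})\sum_{j=k+1}^Th_j-\lambda_k\ge\frac{h_k}{h_{k-1}}\beta_k-\lambda_k\ge0.$$

At the two ends,

$$\alpha_0=h_0-\lambda_0\ge0,\qquad \beta_T=P_{T-1}\ge P_T,\qquad \alpha_T=v_{T-1}h_T-\lambda_T\ge P_T.$$

Lemma A.2 therefore gives $2P_T\delta_T\le r^2+\Xi$.

*Step 3: the noise term.* By (11),

$$\Xi+2\varepsilon\sum_{k=0}^T\lambda_k=\sum_{k=0}^Tu_k\big(\Gamma_\infty+K(1-\rho)^k\big)\le\sum_{k=0}^Th_k^2\Gamma_k=\varepsilon(H_0+h_T).$$

Since $\sum_{k=0}^T\lambda_k\ge H_0-P_T$, we obtain

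$$2P_T(\delta_T-\varepsilon)\le r^2-\varepsilon(H_0-h_T).$$

Now $h_{T-1}+h_{T-2}\ge(\chi+\chi^2)h_T\ge h_T$ and $T-3\ge N_\varepsilon$. Thus

$$\varepsilon(H_0-h_T)\ge\varepsilon\sum_{k=0}^{T-3}h_k\ge r^2,$$

and $\delta_T\le\varepsilon$.

*Step 4: the bound (7).* Let $N_0=r^2\Gamma_\infty/\varepsilon^2$ and $\kappa=K_+/\Gamma_\infty$. For every integer $t\ge0$,

$$\sum_{k=0}^t\frac{\Gamma_\infty}{\Gamma_k}\ge\int_0^t\frac{ds}{1+\kappa e^{-\hat\rho s}}=\frac1{\hat\rho}\log\frac{e^{\hat\rho t}+\kappa}{1+\kappa}.$$

The right-hand side is at least $N_0$ once $t\ge N_0+\hat\rho^{-1}\log\big(1+\kappa(1-e^{-\hat\rho N_0})\big)$, and then $N_\varepsilon\le t$. Finally,

$$\kappa(1-e^{-\hat\rho N_0})\le\kappa\hat\rho N_0\le\hat\rho B\sigma_0^2r^2/\varepsilon^2.$$

Rounding up costs at most one iteration, which gives (7). ∎

## B Proofs for Section 4

Each proof applies Lemma A.2. We use the bound $\Xi\le M\bar u_{-1}\sigma_0^2+\mathcal D\sum_ku_k$, which follows from (11).

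### B.1 Proof of Corollary 4.1

Let $q=\gamma\mathcal A$, $\gamma_T=\gamma_{T-1}$, $h_k=\gamma$ and $v_k=\gamma/\gamma_k$. Then $u_k=\gamma^2$, $\bar u_k\le\gamma^2$ and $\lambda_k\le q\gamma$. For $1\le k<T$,

$$v_k=q+\frac{(1-q)T}{T-k},\qquad v_k-v_{k-1}=\frac{(1-q)T}{(T-k)(T-k+1)}.$$

This gives $\alpha_k=q\gamma-\lambda_k\ge0$ and $\beta_k=q\gamma$. Moreover $v_0=1$, $\alpha_0\ge\gamma(1-q)$, and $\alpha_T,\beta_T\ge\gamma(1-q)T$. The claim follows from (12). ∎

### B.2 Proof of Corollary 4.2

Let $a=(1-\theta)/2$, so that $a/(1-a)=1-q$. Let $s_k=T-k+m$. Take $v_k=s_k^{-a}$ for $0\le k<T$, take $v_T=v_{T-1}\le s_T^{-a}$, and take $h_k=\gamma v_k$. Then $u_k=\gamma^2v_k^2$.

Fix $0\le k<T$ and write $s=s_k$. We have $v_k-v_{k-1}\le as^{-a-1}$ and

$$\sum_{j=k}^Tv_j\le\int_{m-1}^st^{-a}\,dt\le\frac{s^{1-a}}{1-a}\Big(1-\frac{m-1}s\Big).$$

By the choice of $m$, it follows that

$$(v_k-v_{k-1})\sum_{j=k}^Tv_j\le v_k^2\Big(1-q-\frac2{\rho s}\Big).\tag{15}$$

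For $1\le i\le T-k$ we have $s-i\ge m$, and so

$$\frac{u_{k+i}}{u_k}\le\frac s{s-i}\le1+\frac is+\frac{i^2}{sm}.$$

The geometric distribution $\rho(1-\rho)^{i-1}$ has mean $1/\rho$ and second moment at most $2/\rho^2$. As $m\ge2/\rho$, we get

$$\bar u_k\le u_k\Big(1+\frac2{\rho s}\Big),\qquad \lambda_k\le\gamma qv_k^2\Big(1+\frac2{\rho s}\Big).$$

Together with (15), this gives $\alpha_k\ge0$. For $k\ge1$, inequality (15) also gives $\beta_k\ge0$, because $v_{k-1}^2\ge v_k^2(1-1/s)$.

It remains to insert the following bounds in (12):

$$\alpha_T,\beta_T\ge\gamma(1-q)(m+1)^{\theta-1},\quad v_0^2=(T+m)^{\theta-1},\quad \bar u_{-1}\le2u_0,\quad \sum_{k=0}^Tu_k\le\frac{\gamma^2(T+m)^\theta}\theta.$$

The last one follows by comparison with $\int_0^{T+m}t^{\theta-1}dt$. ∎

### B.3 Proof of Corollary 4.3

(i) Take $v_k=1$ and $h_k=\gamma_k$. Then $\bar u_k\le u_k=\gamma_k^2$ and $\bar u_{-1}\le\gamma_0^2$. Hence both $\alpha_k$ and $\beta_k$ are at least $\gamma_k(1-\gamma_k\mathcal A)$. Add the inequality $2\gamma_0(1-\gamma_0\mathcal A)\psi_0\le2\gamma_0\delta_0$ to (12).

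(ii) We use the weights $1/(T-k)$ of [8] with a multiplicative correction similar to that of [18, Lemma 3.4]. Set $\gamma_T=\gamma_{T-1}$ and

$$n_k=\max\{T-k,1\},\qquad \ell_k=\gamma_k/n_k,\qquad \eta_k=A\ell_k+MC\bar\ell_k.$$

Then $\sum_{k=0}^T\ell_k\le E-\gamma_0$, so (11) gives $\sum_{k=0}^T\eta_k\le1/2$.

For $j>k$ we have $(T-k)\ell_j\le\gamma_0+(j-k)\ell_j$. Also $i\rho(1-\rho)^{i-1}\le1$ for every integer $i\ge1$. Therefore

$$(T-k)\bar\ell_k\le E\quad(-1\le k<T),\qquad (T-k)\eta_k\le\mathcal AE\le\tfrac12\quad(0\le k<T).\tag{16}$$

Let $\Lambda_0=1$, let $\Lambda_k=\Lambda_{k-1}/(1+\eta_k)$ for $1\le k<T$, and let $\Lambda_T=\Lambda_{T-1}$. Take $h_k=\gamma_k$ and $v_k=\Lambda_k/n_k$. By (16), $v_k$ is nondecreasing, so Lemma A.2 applies.

Here $u_k=\gamma_k\Lambda_k\ell_k$. Since $\gamma_k\Lambda_k$ is nonincreasing, $\lambda_k\le\gamma_k\Lambda_k\eta_k$. For $1\le k<T$, the monotonicity of the steps gives

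$$\min\{\alpha_k+\lambda_k,\ \beta_k\}\ge\gamma_k\big((T-k+1)v_{k-1}-(T-k)v_k\big)=\gamma_k\Lambda_k\eta_k\ge\lambda_k.$$

At the two ends, $\alpha_0\ge\gamma_0(1/T-\eta_0)\ge0$ and

$$\beta_T\ge\alpha_T=\gamma_{T-1}\Lambda_T(1-\eta_T)\ge\gamma_{T-1}\prod_{k=1}^T(1-\eta_k)\ge\frac{\gamma_{T-1}}2.$$

The bound now follows from (12), using $v_0=1/T$, $\bar u_{-1}\le\gamma_0E/T$ and $\sum_{k\le T}u_k\le2\sum_{k<T}\gamma_k^2/(T-k)$.

For the last assertion, split the sum $\sum_{k<T}\frac1{(T-k)\log(k+e)}$ at $T/2$. The terms with $k<T/2$ add up to at most $1$. The remaining terms, if any, add up to at most $\frac{1+\log(T/2)}{\log(T/2+e)}\le2$. Hence $E\le5/(10\mathcal A)$. ∎

## C Proofs for Section 5

### C.1 The hard instance

The function and the form of the noise are those of [12]. We choose the slopes and the noise amplitudes differently.

Let $\mathbf e_0,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^{T+1}$. Given $L>0$ and slopes $c_0,\dots,c_T\ge0$, let $R=0$ and

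$$f(x)=\max\Big\{\langle p,x\rangle-\frac{\|p\|^2}{2L}:\ |p_i|\le c_i\text{ for all }i\Big\}.$$

The $i$-th coordinate of $\nabla f(x)$ is the projection of $L\langle x,\mathbf e_i\rangle$ onto $[-c_i,c_i]$. Thus $f$ is convex and $L$-smooth. Its minimum is $0$, attained at $x_*=0$, and $\|\nabla f\|^2\le2Lf$.

Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs, and let $\nu_0,\dots,\nu_{T-1}\ge0$. Set $x_0=r\mathbf e_0$ and

$$g_k=\nabla f(x_k)-\zeta_{k+1}\nu_k\mathbf e_{k+1}\qquad(k<T).$$

For $k\ge T$, set $\nu_k=0$ and $g_k=\nabla f(x_k)$. These estimates are unbiased. We define

$$\sigma_{k+1}^2=(1-\rho)\sigma_k^2+2Cf(x_k)+D_2,$$

so that (4) holds. Assumption 3.2 then follows once we check that $\|g_k\|^2\le b_k$, where

$$b_k=2Af(x_k)+D_1+B(1-\rho)^k\sigma_0^2+M\sum_{i=1}^k\rho(1-\rho)^{i-1}\big(2Cf(x_{k-i})+D_2\big).\tag{17}$$

**Lemma C.1.** Let $Q_k=\sum_{i\le k}c_i^2$, $y_0=c_0r$, and $y_{k+1}=y_k+\gamma_k(c_{k+1}\nu_k-Q_k)$. For all nonnegative step sizes, all signs and all $k\le T$,

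$$\|g_k\|^2\le\min\{Q_k,\,2Lf(x_k)\}+\nu_k^2,\qquad f(x_k)\ge y_k-\frac{Q_k}{2L}.$$

Moreover, $f\ge\min_ky_k-Q_T/(2L)$ on the convex hull of $x_0,\dots,x_T$.

*Proof.* By induction, $x_k$ and $\nabla f(x_k)$ are supported on the coordinates $0,\dots,k$. This gives the bound on $\|g_k\|^2$.

Let $p=(c_0,\zeta_1c_1,\dots,\zeta_Tc_T)$. Then $\langle p,\nabla f(x_k)\rangle\le Q_k$, and so $\langle p,x_k\rangle\ge y_k$ by induction. Using $p$ in the definition of $f$ gives the bound on the convex hull. Using its truncation to the coordinates $0,\dots,k$ gives the bound at $x_k$. ∎

Whenever $L$ is prescribed, we may decrease it, and we assume that $L\le A/2$. The inequality $\|g_k\|^2\le b_k$ is then automatic at every step with $\nu_k=0$.

### C.2 Proof of Theorem 5.1

Keep the notation $\Gamma_\infty$ and $N_0$ of Appendix A.2, and let $\Gamma_k'=\Gamma_\infty+K(1-\rho)^k$. This is the value of (17) when every $f(x_j)$ is replaced by $\varepsilon$. In particular, $\Gamma'_k\ge2A\varepsilon$.

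Choose $Q_T\in(0,\Gamma'_T]$, and for $k<T$ define

$$\frac1{Q_k}=\frac1{Q_T}+\sum_{j=k}^{T-1}\frac1{\Gamma'_j},\qquad \nu_k^2=\Gamma'_k-Q_k>0.$$

Let $c_0^2=Q_0$ and $c_{k+1}^2=Q_{k+1}-Q_k$. The relation $1/Q_{k+1}=1/Q_k-1/\Gamma'_k$ gives $c_{k+1}^2=Q_k^2/\nu_k^2$. Hence $c_{k+1}\nu_k=Q_k$, and $y_k=r\sqrt{Q_0}$ for all $k$, whatever the step sizes are.

Suppose that

$$r\sqrt{Q_0}-\frac{Q_T}{2L}>\varepsilon.\tag{18}$$

By Lemma C.1, $f>\varepsilon$ on the convex hull of the iterates. It follows that $\|g_k\|^2\le\Gamma_k'\le b_k$ for all $k\le T$, so $T$ is insufficient. It remains to arrange (18).

(i) In this case $\Gamma'_k=\Gamma_k$. Take $Q_T=\Gamma_T$. Since $T<N_\varepsilon$, we have $\varepsilon^2/Q_0<r^2$. Thus (18) holds for large $L$.

(ii) Take $Q_T=2L\eta\varepsilon$, which is at most $\Gamma_T'$. Then (18) reads $(1+\eta)^2\varepsilon^2/Q_0<r^2$. Since $K\ge-\Gamma_\infty$, for $k\ge1$ we have

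$$\frac{\Gamma_\infty}{\Gamma'_k}\le\frac1{1-(1-\rho)^k}\le1+\frac{(1-\rho)^k}\rho.$$

For $T\le(1-2\eta)N_0$, this gives

$$\frac{\varepsilon^2}{Q_0}\le\frac\varepsilon{2L\eta}+\frac\varepsilon{2A}+\frac{\varepsilon^2(T+\rho^{-2})}{\Gamma_\infty}\le(1-2\eta)r^2+O(\varepsilon).$$

As $(1+\eta)^2(1-2\eta)<1$, condition (18) holds for all small $\varepsilon$. ∎

### C.3 Proof of Theorem 5.2

The upper bound is Corollary 4.2. We prove the lower bound for $0<\gamma\mathcal A\le1$, that is, for $\theta\in(0,1]$. The case $\theta=1$ gives the last assertion of the theorem. Indeed, when $\gamma\mathcal A>1$ we can decrease $A$ and $C$ until $\gamma\mathcal A=1$, and this only shrinks the class.

*Step 1: a profile along which the error grows.* For real $s\ge2$, define

$$Y(s)=s^{-\theta}(1-s^{-1/2}),\qquad Z(s)=\frac\theta\gamma s^{-1-\theta},\qquad U(s)=Y(s)-\frac{Z(s)}{2L},$$

$$c(s)=\sqrt{Z(s-1)-Z(s)},\qquad \nu(s)=\frac{Z(s)+(Y(s-1)-Y(s))/\gamma}{c(s)}.$$

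As $s\to\infty$, Taylor expansion gives

$$c(s)^2=\frac{\theta(1+\theta)}\gamma s^{-2-\theta}\big(1+O(s^{-1})\big),$$

$$c(s)\nu(s)=\frac{2\theta}\gamma s^{-1-\theta}\Big(1-\frac{2\theta+1}{4\theta}s^{-1/2}+O(s^{-1})\Big).$$

Since $4\theta/(1+\theta)=2\gamma\mathcal A$, it follows that

$$Z(s)+\nu(s)^2=2\mathcal As^{-\theta}\Big(1-\Big(1+\frac1{2\theta}\Big)s^{-1/2}+O(s^{-1})\Big).\tag{19}$$

On the other hand, $U'(s)\ge-\theta s^{-1-\theta}$, so $U(s+i)\ge U(s)-i\theta s^{-1-\theta}$. For integer $s$ we deduce

$$2AU(s)+2MC\sum_{i=1}^s\rho(1-\rho)^{i-1}U(s+i)\ge2\mathcal As^{-\theta}\big(1-s^{-1/2}-O(s^{-1})\big).\tag{20}$$

The coefficient of $s^{-1/2}$ is more negative in (19) than in (20). Hence there is an integer $m\ge2$, independent of $T$, with the following properties. On $[m,\infty)$, the function $U$ is positive and decreasing, and $\nu$ is positive. For all integers $s\ge m$,

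$$Z(s)+\nu(s)^2\le2AU(s)+2MC\sum_{i=1}^s\rho(1-\rho)^{i-1}U(s+i).\tag{21}$$

*Step 2: amplification.* Let $T$ be so large that $t:=\lfloor T/4\rfloor\ge m$. Put $s_k=T-k+m$ and $\kappa=1+1/\theta$. Suppose that the first $T-3t$ steps have been arranged so that

$$Q_{T-3t}=Q>0,\qquad y_{T-3t}\ge\kappa\gamma TQ.\tag{22}$$

Let $\Lambda=Q/Z(t+m)$.

For $T-3t\le k<T-t$, take $c_{k+1}=\nu_k=0$. During this stage, and at $k=T-t$, we have $Q_k=Q$ and

$$y_k\ge\gamma TQ/\theta\ge\Lambda Y(t+m).$$

Hence $f(x_k)\ge\Lambda U(t+m)\ge\Lambda U(s_k)$.

For $T-t\le k<T$, take $c_{k+1}=\sqrt\Lambda\,c(s_k)$ and $\nu_k=\sqrt\Lambda\,\nu(s_k)$. By induction, $Q_k=\Lambda Z(s_k)$ and $y_k\ge\Lambda Y(s_k)$ up to $k=T$.

We have shown that $f(x_k)\ge\Lambda U(s_k)$ for all $T-3t\le k\le T$. In the last stage $s_k\le2t$, so this bound applies to $x_{k-i}$ for every $i\le s_k$. Therefore (17) and (21) give

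$$\|g_k\|^2\le\Lambda\big(Z(s_k)+\nu(s_k)^2\big)\le b_k.$$

The instance is thus admissible, and

$$f(x_T)\ge\Lambda U(m)=\Omega(QT^{1+\theta}).$$

*Step 3: two ways to obtain (22).* First, use no noise in the initial stage. Take $c_0=r/((\kappa+1)\gamma T)$, and let the other slopes of that stage be zero. Then $Q=c_0^2$ and $y_{T-3t}\ge c_0r-\gamma Tc_0^2=\kappa\gamma TQ$. This gives $W_T=\Omega(r^2T^{\theta-1})$.

Second, suppose that $\mathcal D>0$. Take $c_0=c_1=\nu_0=0$, and for $1\le k<T-3t$ take

$$\nu_k=\sqrt{\rho\mathcal D},\qquad c_{k+1}=\frac{\sqrt{\rho\mathcal D}}{(\kappa+1)T}.$$

These steps are admissible because $2Lf(x_k)+\rho\mathcal D\le2Af(x_k)+D_1+BD_2\le b_k$. Since $Q_k\le Tc_{k+1}^2$, each of them increases $y_k$ by at least $\kappa\gamma Tc_{k+1}^2$. Thus (22) holds with $Q=\Omega(\mathcal D/T)$, and $W_T=\Omega(\mathcal DT^\theta)$. ∎

### C.4 Proof of Theorem 5.3

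The upper bound follows from Corollary 4.3(ii). For the lower bound, let $S_k=\sum_{j<k}\gamma_j$, $\tau_k=S_k+1/L$ and $k_0=\lceil1/\rho\rceil$.

*Step 1: a bound at a fixed horizon.* Put $\Delta=r^2/(4\tau_T)$. Let $\nu_k=0$ for $k<k_0$, and let $\nu_k=\sqrt{\mathcal A\Delta}$ for $k_0\le k<T$. Take

$$c_0=\frac r{2\tau_T},\qquad c_{k+1}=\frac{\gamma_k\nu_k}{2(\tau_T-S_{k+1})}.$$

For $t\le T$, unrolling the recursion of Lemma C.1 gives

$$\begin{aligned}f(x_t)&\ge c_0(r-c_0\tau_t)+\sum_{k<t}c_{k+1}\big(\gamma_k\nu_k-c_{k+1}(\tau_t-S_{k+1})\big)\\&\ge\Delta+\sum_{k<t}\frac{\gamma_k^2\nu_k^2}{4(\tau_T-S_{k+1})}.\end{aligned}$$

For $k\ge k_0$ we have $1-(1-\rho)^k\ge1/2$. So (17) and $L\le A/2$ yield $b_k\ge Af(x_k)+\mathcal A\Delta\ge\|g_k\|^2$. The instance is admissible, and hence

$$W_T\ge\frac{r^2}{4\tau_T}\Big(1+\frac{\mathcal A}4J_T\Big),\qquad J_T=\sum_{k=k_0}^{T-1}\frac{\gamma_k^2}{\tau_T-S_{k+1}}.$$

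*Step 2: averaging over horizons.* Suppose, for a contradiction, that $W_T\le\mathcal Ar^2\log T/(400T)$ for all large $T$. Then for all large $T$,

$$\tau_T\ge\frac{100\,T}{\mathcal A\log T},\qquad J_T\le\frac{\tau_T\log T}{25\,T}.\tag{23}$$

Since $L\gamma_{T-1}^2\le J_T\le\tau_T$ and $\tau_T\to\infty$, we have $\gamma_{T-1}=o(\tau_T)$. Let $T_j$ be the first $T$ with $\tau_T\ge2^j$. Then $\tau_{T_j}=(1+o(1))2^j$, and the first inequality in (23) gives

$$\log T_j\le(1+o(1))\,j\log2.\tag{24}$$

Consider $\Sigma_j=\sum_{T=T_j}^{T_{j+2}-1}\gamma_TJ_T$. By (23) and (24),

$$\Sigma_j\le(\tau_{T_{j+2}}-\tau_{T_j})\,\frac{2^{j+2}\log T_j}{25\,T_j}\le\Big(\frac{12}{25}+o(1)\Big)\frac{4^j\,j\log2}{T_j}.$$

For $T_j\le k<T_{j+1}$, the inequality $s\ge\log(1+s)$ and telescoping give

$$\sum_{T=k+1}^{T_{j+2}-1}\frac{\gamma_T}{\tau_T-S_{k+1}}\ge\log\big(L(\tau_{T_{j+2}}-\tau_{T_{j+1}})\big)=(1+o(1))\,j\log2.$$

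By the Cauchy–Schwarz inequality,

$$\sum_{k=T_j}^{T_{j+1}-1}\gamma_k^2\ge\frac{(\tau_{T_{j+1}}-\tau_{T_j})^2}{T_{j+1}}=(1+o(1))\frac{4^j}{T_{j+1}}.$$

Exchanging the sums in $\Sigma_j$, we conclude that

$$\Sigma_j\ge(1-o(1))\frac{4^j\,j\log2}{T_{j+1}}.$$

The two bounds on $\Sigma_j$ imply $T_{j+1}\ge(25/12-o(1))T_j$. Since $25/12>2$, this contradicts (24). ∎
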